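\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Whitening and Source Separation in Over-Parameterized Variational Autoencoders: A Convergence Analysis Beyond the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational autoencoders (VAEs) with large latent spaces have been observed to disentangle better than narrow ones. Kernel analyses do not explain this, since their weights barely move, and linear models see only the data covariance. We analyze gradient flow on the evidence lower bound, with the standard Gaussian prior and trainable variances, for a shallow nonlinear VAE whose latent dimension $m$ tends to infinity. We prove that training carries out the two steps of independent component analysis. First, for any bounded data distribution, the latent units jointly whiten the data, and the model generates only a Gaussian. Each unit then follows a tensor power flow. For any invertible mixture of independent skewed sources, barring ties, the first unit to become active recovers a source. This happens at a time of order $m^{3/2}/\sqrt{\log m}$, whose constant we compute. For white mixtures and weakly nonlinear activations we follow the entire trajectory. It converges to the global optimum, where each source has one latent unit and all other units collapse. This holds even when the objective has entangled local minima at every width.
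\end{abstract}

\noindent\textbf{Keywords:} Variational Autoencoder, Over-parameterization, Independent Component Analysis

\section{Introduction}

A variational autoencoder \cite{kw} learns a representation and a generative model by maximizing the evidence lower bound (ELBO). Experiments suggest that its latent dimension affects which representation is learned. Wang and Huang \cite{wh} report that disentanglement scores rise with this dimension. Li and Liu \cite{ll} trained a $\beta$-VAE on a linear mixture of four sources. They obtained principal components with 5 latent units and independent components with 100, although only four units were active in both cases. They left the cause open. Two questions arise: does a VAE with a very wide latent layer converge, and what do its surplus units do?

Wang and Huang \cite{wh} addressed the first question with the neural tangent kernel (NTK). They prove linear convergence of the reconstruction loss of the noise-averaged network. They also obtain kernel ridge regression when the variances are frozen and the Kullback--Leibler (KL) divergence is measured from the encoder at initialization. The ELBO itself behaves differently. Its KL term is of order $m$ at initialization and moves every encoder unit by a constant amount, so training leaves the kernel regime.

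We keep the scaling and initialization of \cite{wh} and analyze the ELBO itself. Our contributions are the following.
\begin{itemize}
\item We identify the role of the surplus units. Each carries vanishing information, but together they turn the reconstruction residual into the whitened input. The loss then stays on a long plateau (Theorem~\ref{thm:white}).
\item For a linear mixture of independent sources, we determine the exact leading-order time at which the plateau ends. The unit that ends it is an independent component. Neither orthogonal mixing nor weak nonlinearity is needed (Theorem~\ref{thm:first}).
\item For white mixtures and weakly nonlinear activations, we prove convergence from random initialization to the disentangled global optimum, with a sharp convergence time (Theorem~\ref{thm:global}). The flow avoids entangled local minima, which can exist at every width (Proposition~\ref{prop:bad}).
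\end{itemize}

\section{Related Work}

\paragraph{Convergence analysis of over-parameterized networks.}
NTK methods \cite{jacot,du} apply while the weights stay near initialization. They have been used for autoencoders \cite{nguyen} and for the modified VAE objective of \cite{wh}, which is the work closest to ours. Ziyin et al.\ \cite{ziyin} show that wide stochastic networks become deterministic when the prior term does not grow with the width. Here the KL weight is fixed.

Beyond the kernel regime, Li, Ma and Zhang \cite{lmz} and Ge et al.\ \cite{ge} relate modified gradient methods to tensor power iteration, with well-initialized units growing first. We borrow this picture. In those works an orthogonal tensor is part of the problem, whereas here training creates it. Nonlinear autoencoders can learn principal components \cite{rg} and, in a spiked model, structure invisible to them \cite{mendes}.

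\paragraph{Theoretical study of VAEs.}
Linear VAEs recover probabilistic PCA and prune surplus units \cite{dai,lucas}. Their dynamics are studied in \cite{koehler,ih}, and \cite{ih} finds that a superfluous unit slows learning. For nonlinear VAEs, \cite{rolinek,reizinger} show that the objective favors orthogonal decoder Jacobians, and \cite{surendran} gives rates of convergence to stationarity. Buhai et al.\ \cite{buhai} document empirically that extra latent variables help recovery. These works do not determine which solution a wide nonlinear VAE reaches.

\paragraph{Independent component analysis.}
Whitening followed by cumulant maximization, one source at a time, is a classical algorithm \cite{comon,dl,anandkumar}. Our claim is that unmodified ELBO training executes it. Our plateau loss is a singular value thresholding functional, of the kind known from regularized matrix factorization \cite{srebro}.

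\section{Problem Setup and Preliminary}

\subsection{Notation}

The input $x\in\R^d$ is a bounded random vector with mean zero and covariance $\Sigma\succ0$. Its law may be that of a finite training set. We write $\tilde x=\Sigma^{-1/2}x$. The Euclidean or Frobenius norm is $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm of a function of $x$. For a centered $\R^d$-valued function $e$, let $R(e)=\E[e\tilde x^\top]$. Its projection onto linear functions is $Pe=R(e)\tilde x$.

All limits are taken as $m\to\infty$ with everything else fixed. Constants $c,C>0$ do not depend on $m$, and ``w.h.p.'' means with probability tending to one over the initialization. We put $\ell=\sqrt{2\log m}$. A quantity is \emph{negligible}, written $\negl$, if it is $O(\ell^{-p})$ for every $p$, uniformly over units and times.

\subsection{Stochastic Neural Network and Objective Function}

The latent variables and the decoder are
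\[
z_r=w_r^\top x+\sigma_r\zeta_r\quad(1\le r\le m),\qquad
f(z)=f_0+\frac1{\sqrt m}\sum_{r=1}^m w_r^{(d)}\phi(z_r),
\]
with independent standard normal $\zeta_r$. This is the network of \cite{wh} with the identity as its fixed input map, one trainable standard deviation per unit, and an output bias $f_0$. The bias is kept at its closed-form optimum. For fixed $\beta>0$ we minimize
\[
L=\tfrac12\E|x-f(z)|^2+\beta\,\E\,\mathrm{KL}\big(q(z|x)\,\|\,\mathcal N(0,I_m)\big).
\]
This is the $\beta$-VAE loss \cite{higgins}. Up to an affine change, it is the negative ELBO with observation variance $\beta$.

Put $a_r=w_r^{(d)}/\sqrt m$, $\theta_r=(w_r,\sigma_r)$ and $\theta_\circ=(0,1)$. For a single unit $z=w^\top x+\sigma\zeta$, define
\[
h(\theta)=\E_\zeta\phi(z)-\E\phi(z),\quad
V(\theta)=\E\operatorname{Var}_\zeta\phi(z),\quad
K(\theta)=\tfrac12(w^\top\Sigma w+\sigma^2-1-\log\sigma^2).
\]
Thus $K_r=K(\theta_r)$ is the KL divergence of unit $r$, and
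\begin{equation}\label{eq:loss}
L=\tfrac12\|e\|^2+\sum_r\Big[\tfrac12|a_r|^2V(\theta_r)+\beta K(\theta_r)\Big],
\qquad e=x-\sum_r a_rh(\theta_r).
\end{equation}
We initialize $w_r,w_r^{(d)}\sim\mathcal N(0,I_d)$ independently and set $\sigma_r=\sigma_0>0$. All three follow gradient flow at unit rate in the training time $T$. Results are stated in the time $t=T/m$, in which
\begin{equation}\label{eq:flow}
\dot a=-\nabla_aL,\qquad \dot\theta=-m\nabla_\theta L .
\end{equation}

\section{Theoretical Results}

\subsection{Definition and Assumptions}

Let $\phi_1=\E\phi'(\zeta)$, $\phi_2=\E\phi''(\zeta)$ and $v=\operatorname{Var}\phi(\zeta)$. Set
\[
\tau=\frac{\sqrt{\beta v}}{\phi_1},\qquad
\kappa=\frac{\phi_1^2}{\beta}=\frac v{\tau^2},\qquad
\gamma=\frac{3v\tau\phi_2}{2\beta},\qquad
A_*=\frac\tau v\big(\Sigma^{1/2}-\tau I\big).
\]

\begin{assumption}[Activation and KL weight]\label{as:act}
The function $\phi$ is smooth, each of its derivatives of order at least one is bounded, $\phi_1>0$, and $\Sigma\succ\tau^2I$.
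\end{assumption}

The last condition says that $\beta$ is small enough for the collapsed state to be unstable in every data direction.

\begin{definition}[Rescaled units]
Let $t_0=\ell^3$, and define
\[
\lambda=\frac{\ell(t-t_0)}{\sqrt m},\qquad
X_r=\frac{\sqrt m}{\ell}\,a_r,\qquad
X_r^0=\frac1\ell A_*^{1/2}w_r^{(d)}(0).
\]
\end{definition}

\begin{assumption}[Independent sources]\label{as:ica}
We have $x=Ms$, where $M$ is invertible and $s_1,\dots,s_d$ are independent with mean zero and variance one.
\end{assumption}

Then $\tilde x=\sum_ks_ku_k$ for an orthonormal basis $(u_k)$, in which we take all coordinates. Choose the signs of the sources so that $\gamma_k=\gamma\,\E s_k^3\ge0$, and put
\[
\Lambda_k=\frac1{\gamma_k\sqrt{(A_*)_{kk}}}\in(0,\infty],\qquad
r_k=\arg\max_rX^0_{rk}.
\]
We order the sources so that $\Lambda_1\le\dots\le\Lambda_d$, and set $\Lambda_0=0$ and $\Lambda_{d+1}=\infty$. The next assumption is needed only for global convergence.

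\begin{assumption}[White data and weak nonlinearity]\label{as:weak}
We have $\Sigma=I$, $\beta<1$ and $\phi=\phi^\eps$. The family $\phi^\eps(z)$ is smooth in $(z,\eps)\in\R\times[0,1]$. Uniformly in $\eps$, its partial derivatives grow at most polynomially and its $z$-derivatives of order at least one are bounded. Moreover,
\[
\phi^0(z)=z,\qquad
\partial_\eps\phi^\eps(z)\big|_{\eps=0}=\chi_2z^2+\chi_3z^3+\text{an affine function}.
\]
With $\rho=\sqrt{1-\beta}$, the numbers $p_k=\chi_2\rho^3\E s_k^3$ and $q_k=\chi_3\rho^4(\E s_k^4-3)$ satisfy $p_1>\dots>p_d>0$ and $p_k+2q_k>0$ for all $k$.
\end{assumption}

Since $\phi_2=2\chi_2\eps+O(\eps^2)$, for small $\eps>0$ this implies Assumption~\ref{as:act} and $\Lambda_1<\dots<\Lambda_d<\infty$. Section~\ref{sec:ex} verifies it for softplus and tanh activations.

\subsection{Regularization effect of KL divergence}

\begin{theorem}[Whitening]\label{thm:white}
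Under Assumption~\ref{as:act} there is $c>0$ such that the following hold w.h.p., uniformly for $t_0\le t\le c\sqrt m/\ell$.
\begin{enumerate}
\item[(i)] We have $\|e-\tau\tilde x\|=o(1)$, $\max_rK_r\le C\ell^2/m$, and $L=\tau\tr\Sigma^{1/2}-d\tau^2/2+o(1)$.
\item[(ii)] For $z\sim\mathcal N(0,I_m)$, the law of $f(z)$ is at Prokhorov distance $o(1)$ from $\mathcal N(0,\tau\Sigma^{1/2}-\tau^2I)$.
\item[(iii)] Every $X_r$ is within $o(1)$ of the solution of
\[
\frac{dX}{d\lambda}=\gamma\,\E\big[\ip X{\tilde x}^2\tilde x\big],\qquad X(0)=X_r^0 .
\]
\end{enumerate}
\end{theorem}

On this plateau the generator has the wrong covariance. For $\phi(z)=z$, the generated covariance including observation noise is $(\beta\Sigma)^{1/2}$ instead of $\Sigma$. The same square root whitens the residual, so each unit runs a power flow on the third moment tensor of the whitened data.

\subsection{Optimization analysis}

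For independent sources that tensor is orthogonally decomposable, whatever the mixing matrix is.

\begin{theorem}[The first active unit is a source]\label{thm:first}
Suppose that Assumptions~\ref{as:act} and~\ref{as:ica} hold and $\Lambda_1<\Lambda_2$. There is $C$ such that, for every sufficiently small fixed $\delta>0$, w.h.p.
\[
\inf\{t\ge t_0:\max_rK_r\ge\delta\}=(\Lambda_1+o(1))\sqrt{\frac m{2\log m}} .
\]
At this time $K_{r_1}=\delta$, every other unit has $K_r\le m^{-1+o(1)}$, and
\[
\operatorname{corr}(w_{r_1}^\top x,s_1)\ge1-C\delta .
\]
\end{theorem}

For comparison, consider a decoder of small total norm with its optimal encoder. Then $e\approx x$, and Lemma~\ref{lem:unit} below gives the linearized drift $(\kappa\Sigma-vI)a_r$. Its fastest direction is the top principal component. The wide layer cancels this linear term in every direction, and the third moment decides instead.

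\begin{theorem}[Global convergence]\label{thm:global}
Under Assumptions~\ref{as:ica} and~\ref{as:weak} there is $\eps_0>0$, independent of $m$, such that the following hold for each $\eps\in(0,\eps_0)$.
\begin{enumerate}
\item[(i)] For every $m\ge d$, the global minimizer of $L$ is unique up to permutation of the units. At the minimizer, $d$ units have means that are positive multiples of $s_1,\dots,s_d$. All others have $a_r=0$ and $\theta_r=\theta_\circ$.
\item[(ii)] W.h.p.\ the flow converges to the global minimizer in which unit $r_k$ encodes $s_k$. For small fixed $\delta>0$, the first time after $t_0$ at which $K_{r_k}=\delta$ is $(\Lambda_k+o(1))\sqrt m/\ell$.
\item[(iii)] W.h.p.\ there is $t_*=(\Lambda_d+o(1))\sqrt m/\ell$ such that
\[
L(t)-\min L\ge c\quad\text{for }t\le(1-o(1))t_*,\qquad
L(t)-\min L\le \exp(-c(t-t_*))\quad\text{for }t\ge t_* .
\]
\end{enumerate}
\end{theorem}

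In training time, convergence therefore takes $(\Lambda_d+o(1))\,m^{3/2}/\sqrt{2\log m}$.

\section{Proofs}

We first eliminate the encoder, which is fast. We then reduce the small units to their second moment matrix, which proves Theorem~\ref{thm:white}. Finally we follow a race among the small units, in which one unit at a time becomes active.

We use these elementary bounds throughout. We have $\|h(\theta)\|\le C|w|$, all derivatives of $h$ of order at least one are bounded, $0<V\le C\sigma^2$, and $|\nabla V|\le C\sigma$. The function $K$ is strongly convex, has compact sublevel sets, and attains its minimum $0$ at $\theta_\circ$. Under Assumption~\ref{as:weak}, the constants in Lemmas~\ref{lem:init}--\ref{lem:red} are uniform in small $\eps$.

\subsection{Eliminating the encoder}

\begin{lemma}\label{lem:init}
There is a constant $B$ such that, w.h.p., $L\le B$ for all $T\ge\ell^3$, and $\max_r|a_r(T)-a_r(0)|\le m^{-1+o(1)}$ for $T\le2\ell^3$.
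\end{lemma}

\begin{proof}
Let $\theta_r^0$ solve $d\theta_r^0/dT=-\beta\nabla K(\theta_r^0)$ from $\theta_r(0)$. It converges exponentially to $\theta_\circ$. Put $e^0=x-\sum_ra_r(0)h(\theta_r^0)$. The $a_r(0)$ are independent, centered, and independent of $\theta^0$, so the expectation of $\|e^0-x\|^2$ is at most $C\exp(-cT)$. Hence w.h.p.\ $\int_0^\infty\|e^0-x\|^2dT\le\ell$. Also w.h.p.\ all initial weights are $O(\ell)$ and $|a(0)|^2=d+o(1)$.

Let $\Delta=(\theta-\theta^0,\,w^{(d)}-w^{(d)}(0))$, and consider times $T\le\ell^3$ up to which $|\Delta|\le\ell^2$. Then $\max_r|a_r|\le C\ell^2/\sqrt m$. By Taylor's formula, the derivative of $\sum_ra_rh(\theta_r)$ in the direction $\Delta$ equals $e^0-e+\mathcal R$, where
\[
\|\mathcal R\|\le C\big(\max_r|a_r|+m^{-1/2}\big)|\Delta|^2=o(1).
\]
The derivative of $\sum_r|a_r|^2V(\theta_r)$ in that direction is also $o(1)$. Put
\[
S=\sum_r\ip{\nabla K(\theta_r)-\nabla K(\theta_r^0)}{\theta_r-\theta_r^0}\ge0 .
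\]
We obtain
\[
\frac d{dT}|\Delta|^2=2\ip e{e^0-e+\mathcal R}-2\beta S+o(1)
\le2\|e^0\|^2-\|e\|^2-2\beta S+o(1).
\]
Integration gives $|\Delta|^2+\int(\|e\|^2+2\beta S)\,dT\le C\ell^3$. Thus $|\Delta|<\ell^2$ on all of $[0,\ell^3]$.

For $\ell^3/2\le T\le\ell^3$ we have $\sum_r|\theta_r^0-\theta_\circ|\le1/m$, so convexity gives $S\ge\sum_rK_r-o(1)$. At some time in this interval, therefore, $\|e\|^2+\sum_rK_r\le C$. Since $|a|^2=d+o(1)$, we have $L\le B$ at that time, and hence at all later times. The last claim follows by integrating $|da_r/dT|\le m^{-1}(\|e\|\|h(\theta_r)\|+V(\theta_r)|a_r|)$.
\end{proof}

On $\{L\le B\}$, every $\theta_r$ lies in a fixed compact set. There $V\ge c$, and so $|a|\le B_1$ for a constant $B_1$, which we may enlarge. Choose $B_2$ with $\beta B_2>\max\{B,\frac12\tr\Sigma+\frac v2B_1^2\}$. For $|a|\le B_1$, comparison with $\theta_r\equiv\theta_\circ$ shows that every minimizer of $L(a,\cdot)$ lies inside the convex set $\Theta=\{\sum_rK_r\le B_2\}$. On this set $\|e\|\le C$, by Cauchy--Schwarz.

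The Hessian $\nabla^2_\theta L$ is a positive semidefinite matrix plus a block diagonal matrix with blocks
\begin{equation}\label{eq:block}
\beta\nabla^2K(\theta_r)+\tfrac12|a_r|^2\nabla^2V(\theta_r)-\E\big[\ip{a_r}e\nabla^2h(\theta_r)\big].
\end{equation}
These blocks are $\succeq cI$ on $\Theta$ in two cases. The first is that $\max_r|a_r|\le\delta_0$ for a small constant $\delta_0$. The second is that Assumption~\ref{as:weak} holds with $\eps$ small, because $h$ is linear and $V=\sigma^2$ at $\eps=0$. Every state considered below falls under one of these cases. Thus $L(a,\cdot)$ has a unique minimizer $\theta^*(a)$.

\begin{lemma}\label{lem:track}
For $2\ell^3/m\le t\le\sqrt m$, as long as one of these cases holds, we have $|\theta-\theta^*(a)|\le C/m$ and
\[
\dot a=-\nabla_aL(a,\theta^*(a))+\xi,\qquad|\xi|\le C/m,\qquad\int|\xi|\,dt\le Cm^{-3/4}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma=\nabla_\theta L$. On $\{|a|\le B_1\}\times\Theta$, the gradient of $L$ and the operator norm of $\nabla_a\nabla_\theta L$ are bounded. By \eqref{eq:flow},
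\[
\tfrac d{dt}|\Gamma|\le-cm|\Gamma|+C|\dot a|\qquad(t\ge\ell^3/m).
\]
Thus $|\Gamma|\le C/m$ from time $2\ell^3/m$ on. Since $\int|\dot a|^2dt\le B$, Cauchy--Schwarz also gives $\int|\Gamma|\,dt\le Cm^{-2}+Cm^{-1}m^{1/4}$. Strong convexity bounds both $|\theta-\theta^*|$ and $|\xi|$ by $C|\Gamma|$.
\end{proof}

From now on $e$ and $\theta$ are evaluated at $\theta^*(a)$. This changes the quantities in our theorems by $O(1/m)$.

\subsection{A finite-dimensional description}

Stationarity says that $\theta_r^*$ is the minimizer $\vartheta(a_r,e)$ on $\{K\le B_2\}$ of
\[
\Psi(a_r,\theta;e)=-\E[\ip{a_r}eh(\theta)]+\tfrac12|a_r|^2V(\theta)+\beta K(\theta).
\]
Therefore $\dot a_r=D(a_r,e)+\xi_r$, where $D(a,e)=-\nabla_a\min_\theta\Psi(a,\theta;e)$. The implicit function theorem makes $\vartheta$ and $D$ smooth, with bounded derivatives, for $|a|\le\delta_0$ and $\|e\|\le C$.

\begin{lemma}\label{lem:unit}
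Write $R=R(e)$. For small $a\in\R^d$, the encoder $\vartheta(a,e)=(w,\sigma)$ satisfies
\begin{equation}\label{eq:enc}
\Sigma^{1/2}w=\tfrac{\phi_1}\beta R^\top a+O(|a|^2),\qquad\sigma=1+O(|a|^2),\qquad
h(\vartheta)=\kappa\ip a{Pe}+O(|a|^2).
\end{equation}
The drift has the Taylor expansion $D(a,e)=G(e)a+Q(e)[a]+O(|a|^3)$, where
\[
G(e)=\kappa RR^\top-vI,\qquad
Q(e)[a]=\frac{\kappa\phi_2}{2\beta}\nabla_a\E\big[\ip ae\ip a{Pe}^2\big].
\]
\end{lemma}

\begin{proof}
Put $\omega=\Sigma^{1/2}w$ and $\mu=\ip\omega{\tilde x}$. Near $\theta_\circ$,
\[
h=\phi_1\mu+\tfrac{\phi_2}2(\mu^2-|\omega|^2)+O(|\omega||\sigma-1|+|\omega|^3),\qquad
K=\tfrac12|\omega|^2+(\sigma-1)^2+O(|\sigma-1|^3).
\]
Also $V=v+O(|\sigma-1|+|\omega|^2)$, because $\E x=0$. The stationarity equations give \eqref{eq:enc}. The second-order correction to $\omega$ changes $\Psi$ only at fourth order. Hence
\[
\min_\theta\Psi=\tfrac v2|a|^2-\tfrac\kappa2|R^\top a|^2-\tfrac{\kappa\phi_2}{2\beta}\E\big[\ip ae\ip a{Pe}^2\big]+O(|a|^4).
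\]
The left side is smooth, so we may differentiate the expansion.
\end{proof}

In particular, $G(\tau\tilde x)=0$ and $Q(\tau\tilde x)[a]=\gamma\E[\ip a{\tilde x}^2\tilde x]$. Under Assumption~\ref{as:ica}, call $e$ \emph{separable} if $e=\sum_ke_k(s_k)u_k$ with centered $e_k$. For such $e$, independence makes $G(e)$ diagonal and $Q(e)[a]_k$ a multiple of $\ip a{u_k}^2$. If $e_k=\tau s_k$, then $G(e)_{kk}=0$ and the multiple is $\gamma_k$.

We now \emph{tag} $j\le d$ units and call their decoder vectors $b_1,\dots,b_j$. Tags are used only under Assumption~\ref{as:weak}. The other units form the \emph{background}, and $\sum'$ denotes a sum over them. Put $A=\sum'a_ra_r^\top$ and $Z=(A,b_1,\dots,b_j)$. With $Y=x-\sum_kb_kh(\theta_k)$, define
\[
\F(Z)=\frac v2\tr A+\min_{\theta_1,\dots,\theta_j}\Big\{\frac12\ip Y{(1+\kappa AP)^{-1}Y}+\sum_{k\le j}\Big[\frac12|b_k|^2V(\theta_k)+\beta K(\theta_k)\Big]\Big\}.
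\]
Let $\bar e(Z)=(1+\kappa AP)^{-1}Y$ at the minimizer. The operator $(1+\kappa AP)^{-1}$ is a positive contraction, so the inner problem is strongly convex on $\Theta$, as in \eqref{eq:block}. Thus $\F$ and $\bar e$ are smooth, also slightly outside the cone $A\succeq0$. Direct differentiation gives $\nabla_A\F=-\frac12G(\bar e)$. The \emph{reduced flow} $\dot Z=\V(Z)$ is
\[
\dot A=G(\bar e)A+AG(\bar e),\qquad\dot b_k=-\nabla_{b_k}\F .
\]
It preserves the rank of $A$. The map $E\mapsto EA+AE$ is positive semidefinite, and its range is the tangent space of the fixed-rank manifold. On each such manifold, the reduced flow is therefore a Riemannian gradient flow of $\F$.

\begin{lemma}\label{lem:red}
Suppose that all background units have $|a_r|\le\delta_0$, and put
\[
\eta=\Big|\sum\nolimits'a_r^{\otimes3}\Big|+\sum\nolimits'|a_r|^4+\frac1m .
\]
Then $\|e-\bar e(Z)\|+|\dot Z-\V(Z)|\le C\eta$, and $|L-\F(Z)|\le C\sum'|a_r|^3+C/m$.
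\end{lemma}

\begin{proof}
The second-order Taylor term of $h(\vartheta(a_r,e))$ is the same quadratic form in $a_r$ for every $r$. Hence $\sum'a_rh(\theta_r)=\kappa APe+O(\eta)$, which means that $e=(1+\kappa AP)^{-1}Y+O(\eta)$. The tagged encoders are then $O(\eta)$-stationary for the inner problem, so they lie within $O(\eta)$ of its minimizer. This proves the bounds for $e$ and $\dot b_k$. Summing the expansion of $\dot a_ra_r^\top+a_r\dot a_r^\top$ gives the bound for $\dot A$.

By \eqref{eq:enc}, the background terms in the sum in \eqref{eq:loss} total $\frac v2\tr A+\frac\kappa2\ip e{APe}+O(\sum'|a_r|^3)$. Adding $\frac12\|e\|^2$ and the tagged terms gives the last claim.
\end{proof}

We use a standard stability estimate. Call an equilibrium a \emph{sink} if all eigenvalues of its Jacobian have negative real part. Let $\bar Z$ be an orbit starting in a fixed compact subset of the basin of a sink. If $|\dot Z-\V(Z)|\le C\eta$, and if $\sup\eta$ and $|Z(0)-\bar Z(0)|$ are small, then
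\begin{equation}\label{eq:sink}
|Z(t)-\bar Z(t)|\le C\exp(-ct)|Z(0)-\bar Z(0)|+C\int_0^t\exp(-c(t-t'))\,\eta(t')\,dt'.
\end{equation}
This follows from Gronwall's inequality on a bounded interval, and then from contraction in a Lyapunov norm near the sink.

\begin{proof}[Proof of Theorem~\ref{thm:white}]
With no tagged units, $\bar e(A)=(I+\kappa A)^{-1}x$. The reduced orbit $\bar A$ starting at $I$ is diagonal in an eigenbasis of $\Sigma$. For an eigenvalue $\varsigma$ of $\Sigma$, the corresponding entry solves
\[
\dot\alpha=2v\alpha\Big(\frac\varsigma{\tau^2(1+\kappa\alpha)^2}-1\Big).
\]
Thus $\bar A\to A_*$ exponentially, and $\bar e(A_*)=\tau\tilde x$. The function $\F(A)=\frac v2\tr A+\frac12\tr[\Sigma(I+\kappa A)^{-1}]$ has positive definite Hessian, so $Z_0:=A_*$ is a sink.

By Lemma~\ref{lem:init}, w.h.p.\ $|A-I|\le m^{-1/2+o(1)}$ at time $2\ell^3/m$. Consider $t\le t_0$, while $\max_r|a_r|\le\ell^2/\sqrt m$. Lemma~\ref{lem:red} and \eqref{eq:sink} give $|A-\bar A|\le m^{-1/2+o(1)}$, so
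\[
\dot a_r=G(\bar e(\bar A))a_r+O(m^{-1+o(1)}).
\]
The fundamental matrix of the linear part is $\bar A^{1/2}$, which is bounded with bounded inverse. The assumed bound on $a_r$ therefore persists, and
\begin{equation}\label{eq:start}
|A(t_0)-A_*|+\max_r|X_r(t_0)-X_r^0|\le m^{-1/2+o(1)} .
\end{equation}

For $t\ge t_0$ the same estimates give
\[
\|e-\tau\tilde x\|\le C\sup_{[t_0,t]}\eta+Cm^{-1/3}\exp(-c(t-t_0)).
\]
While $\max_r|X_r|\le2\max_r|X_r^0|+1=O(1)$, we have $\eta\le C\ell/\sqrt m$. Lemma~\ref{lem:unit} and Gronwall's inequality then give $|X_r|\le\frac32|X_r^0|+m^{-1/5}$ for $\lambda\le c$, so this bound persists too. It also improves the estimate on $\eta$ to $C/\sqrt m$, since w.h.p.\ $\sum_r|X_r^0|^3\le Cm\ell^{-3}$. In the rescaled equation for $X_r$, every term other than $Q(\tau\tilde x)[X_r]$ now has integral $o(1)$. This proves (iii).

Part (i) follows from \eqref{eq:enc} and $\F(A_*)=\tau\tr\Sigma^{1/2}-d\tau^2/2$. For (ii), equation \eqref{eq:enc} and $\E x=0$ give
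\[
f(z)=\sum_ra_r\big(\phi(z_r)-\E\phi(\zeta)\big)+O\Big(\sum_r|a_r|^3\Big).
\]
Under the prior the summands are independent, with total covariance $vA\to vA_*$. Since $\sum_r|a_r|^3\to0$, Lyapunov's central limit theorem applies.
\end{proof}

\subsection{Equilibria of the reduced flow}

This subsection uses Assumptions~\ref{as:ica} and~\ref{as:weak}, and is not needed for Theorem~\ref{thm:first}. Let $\Pi_j$ be the projection onto the span of $u_{j+1},\dots,u_d$.

\begin{lemma}\label{lem:eq}
For small $\eps>0$ there are numbers $\rho_k=\rho+O(\eps)$ with the following properties. Write $A_*=\alpha_*I$.
\begin{enumerate}
\item[(a)] For $0\le j\le d$, the point $Z_j=(\alpha_*\Pi_j,\rho_1u_1,\dots,\rho_ju_j)$ is a sink. Its residual is separable, with $G_{ll}<0$ for $l\le j$ and $e_l=\tau s_l$ for $l>j$.
\item[(b)] For $k=j+1\le d$, let $\mathcal D_k$ be the plane obtained from $Z_j$ by replacing $A_{kk}$ with $\alpha$ and appending $b_k=yu_k$. This plane is invariant. On it, $\bar e$ is separable and only its $k$th component varies. Orbits in it that start near $(\alpha,y)=(\alpha_*,0)$ with $y>0$ converge to $Z_k$.
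\end{enumerate}
\end{lemma}

\begin{proof}
(1) \emph{Decoupling.} Suppose that $A$ is diagonal and each $b_k$ is parallel to $u_k$. Solve the inner problem separately for each scalar source, with $w_k$ parallel to $u_k$. The resulting residual is separable. Every transverse component of a gradient is the expectation of a product with an independent centered factor, so it vanishes. By strong convexity this solves the full inner problem. The reduced flow thus splits into independent planar systems, one for each source.

(2) \emph{The planar system.} At $\eps=0$, explicit minimization gives
\begin{equation}\label{eq:lin}
\F^0=\frac\beta2\tr N^{-1}+\frac12\tr A+\frac\beta2\sum_k\log\Big(1+\frac{|b_k|^2}\beta\Big),\qquad
N=\beta I+A+\sum_kb_kb_k^\top,
\end{equation}
and $\bar e=\beta N^{-1}x$. In one coordinate, $N=\beta+\alpha+y^2$ and
\[
\dot\alpha=2\alpha G,\qquad G=\frac\beta{N^2}-1,\qquad
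\frac{\dot y}y=G+\frac{y^2}{\beta+y^2}.
\]
For general $\eps$, Lemma~\ref{lem:unit} shows that $H=(\dot y-Gy)/y^2$ is smooth in $(\alpha,y,\eps)$. It equals $y/(\beta+y^2)$ at $\eps=0$. At $y=0$ it equals
\[
\frac{3\kappa\phi_2\E s_k^3}{2\beta(1+\kappa\alpha)^3}\ge c\eps .
\]
Therefore $H\ge c\eps+cy-C\eps y>0$ on a fixed bounded part of the quadrant $\alpha,y\ge0$. We take this part large enough to contain the relevant sublevel set of $\F$.

It follows that $y^2/\alpha$ increases strictly in the open quadrant. The only equilibria are then $(0,0)$, $(\alpha_*,0)$ and one point $(0,\rho_k)$. The last one comes from the simple zero $y=\rho$ of $\dot y/y$ at $\alpha=\eps=0$, and there $G=\beta-1+O(\eps)<0$. Since $\F$ is a strict Lyapunov function, an interior orbit converges to an equilibrium. The limit is not $(\alpha_*,0)$, because $y^2/\alpha$ increases. It is not $(0,0)$, because $G>0$ there. This proves everything except that $Z_j$ is a sink.

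(3) \emph{The Hessian at $\eps=0$.} Let $\mathcal M_j$ be the manifold of states with $j$ tagged units and $A\succeq0$ of rank $d-j$. The function $\F^0$ is rotation invariant. The orbit $\mathcal O_j$ of $Z_j|_{\eps=0}$ is parametrized by orthonormal frames $W=(W_1,\dots,W_j)$, with $b_r=\rho W_r$.

At $\eps=0$ we have $\tau=\sqrt\beta$. Rotate a nearby point of $\mathcal M_j$ so that $A=\operatorname{diag}(0,(\tau-\beta)I+F)$. Split the matrix $(b_1,\dots,b_j)$ into its first $j$ rows $U_1$ and its remaining rows $U_2$, and write $U_1^\top U_1=\rho^2I+E$. Expanding \eqref{eq:lin}, the linear terms cancel and the quadratic terms are
\[
\frac\beta2\Big(|E|^2-\frac12\sum_kE_{kk}^2+\frac{|F|^2}{\tau^3}+\frac{\rho^2}\tau|U_2|^2\Big).
\]
So $\mathcal O_j$ consists of critical points, and the Hessian on $\mathcal M_j$ is positive definite in the directions normal to $\mathcal O_j$.

(4) \emph{Perturbation.} On $\mathcal O_j$, tagged unit $r$ has mean $\mu_r=\rho\ip{W_r}x$ and variance $\beta$, and $\ip{b_r}{\bar e}=\beta\mu_r$. Let $\bar\chi(\mu)=\E_\zeta\,\partial_\eps\phi^\eps(\mu+\sqrt\beta\zeta)|_{\eps=0}$. By the envelope theorem, up to a constant on $\mathcal O_j$,
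\[
\partial_\eps\F\big|_{\eps=0}=-\beta\sum_{r\le j}\E\big[\mu_r\bar\chi(\mu_r)-\rho^2\bar\chi'(\mu_r)\big].
\]
The expectation equals $\chi_2\E\mu_r^3+\chi_3(\E\mu_r^4-3\rho^4)$. By additivity of cumulants, the sum is
\[
J(W)=\sum_{r\le j}\sum_{k\le d}\big(p_kW_{rk}^3+q_kW_{rk}^4\big).
\]
Now minimize $\F$ in the normal directions, using the implicit function theorem. Critical points of $\F$ near $\mathcal O_j$ correspond to those of a function on $\mathcal O_j$ of the form
\begin{equation}\label{eq:ls}
\mathrm{const}-\eps\beta J(W)+O(\eps^2),
\end{equation}
with the error bounded in $C^2$. Nondegenerate minima correspond to each other.

Near the frame $(u_1,\dots,u_j)$ we have $W_{rr}=1-\frac12|W_r-u_r|^2$. Up to cubic terms,
\[
J(W)=\mathrm{const}-\frac12\sum_{r\le j}(3p_r+4q_r)|W_r-u_r|^2,
\]
and $3p_r+4q_r=p_r+2(p_r+2q_r)>0$. Hence $\F|_{\mathcal M_j}$ has exactly one critical point in a fixed neighborhood of this frame, and it is a nondegenerate minimum. By (2), it is $Z_j$.

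The Jacobian of $\V$ at $Z_j$ is thus stable on the tangent space of $\mathcal M_j$. The quotient by this space is the upper left $j\times j$ block of $A$. There the Jacobian has eigenvalues $G_{ll}+G_{l'l'}<0$, with $l,l'\le j$. So $Z_j$ is a sink.
\end{proof}

\subsection{The race between latent units}

The vectors $\ell X_r^0$ are i.i.d.\ $\mathcal N(0,A_*)$. Gaussian tail bounds and Chebyshev's inequality give, w.h.p.,
\begin{gather}
\max_r|A_*^{-1/2}X_r^0|\le1+o(1),\qquad X^0_{r_kk}=\sqrt{(A_*)_{kk}}+o(1),\label{eq:ext}\\
\Big|\sum_r(X_r^0)^{\otimes3}\Big|\le m^{2/3},\qquad
\sum_r|X_r^0|^p\le\frac{Cm}{\ell^p}\ \ (p=3,4),\qquad
\#\{r:|X_r^0|>c_0\}\le m^{1-c}.\label{eq:mom}
\end{gather}
Here $c_0>0$ is any fixed constant, and $c$ depends on it. The gap between the two largest of $m$ independent standard normals, multiplied by $\ell$, converges in law to an exponential variable \cite{llr}. It therefore suffices to work on the event
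\begin{equation}\label{eq:gap}
X^0_{r_kk}-X^0_{rk}\ge c\ell^{-2}\qquad(r\ne r_k,\ k\le d),
\end{equation}
whose limiting probability tends to one as $c\to0$.

We divide time into plateaus and windows. \emph{Plateau $j$} starts at a time $t_j$, with $r_1,\dots,r_j$ tagged. It ends at the first time $\hat t_{j+1}$ at which a background unit has $|X_{rl}|=\exp\ell$ for some $l$. \emph{Window $j+1$} is the interval $[\hat t_{j+1},t_{j+1}]$, whose right end is chosen in Lemma~\ref{lem:window}. Note that $\exp\ell=m^{o(1)}$ and that $\exp(-\ell)$ is negligible.

The induction hypothesis $(\mathrm H_j)$ has two parts.
\begin{enumerate}
\item[(a)] We have $\lambda(t_j)=\Lambda_j+o(1)$ and $|Z(t_j)-Z_j|\le m^{-1/3}$. The windows so far have negligible length in $\lambda$.
\item[(b)] There is a matrix function $g$, with $|g|\le C$ and $g=0$ in windows, such that every $r\notin\{r_1,\dots,r_j\}$ satisfies the following up to time $t_j$. In windows, $|X_r|\le\ell^4$. After window $l$ closes, $X_{rl}$ is negligible. Before window $l$ opens,
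\begin{equation}\label{eq:race}
X_{rl}(\lambda)=X^0_{rl}+\int_0^\lambda\big[\gamma_lX_{rl}^2+\ell^{-2}(gX_r)_l\big]d\lambda'+\negl .
\end{equation}
\end{enumerate}
By \eqref{eq:start}, $(\mathrm H_0)$ holds. In the next two lemmas $k=j+1$, and we are either in the setting of Theorem~\ref{thm:first} with $j=0$, or in that of Theorem~\ref{thm:global}. The perturbation in \eqref{eq:race} is as large as the gap \eqref{eq:gap}. The proof uses the fact that $g$ is common to all units.

\begin{lemma}[A single winner]\label{lem:race}
Assume $(\mathrm H_j)$. Then part (b) persists until $\hat t_k$, and $\lambda(\hat t_k)=\Lambda_k+o(1)$. At that time $|Z-Z_j|\le m^{-1/2}$ and $X_{r_k}=(\exp\ell)u_k+O(1)$. Every other background unit has $|X_r|\le\ell^3$.
\end{lemma}

\begin{proof}
We consider only times with $t\le\hat t_k$ and $\lambda\le\Lambda_k+1$.

(1) \emph{Two consequences of (b).} Suppose that (b) holds up to some time of plateau $j$, with the weaker bound $|g|\le C\ell^{1/4}$. We claim that at this time
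\begin{equation}\label{eq:cons}
\int_0^\lambda|X_r|\,d\lambda'\le C\ell,\qquad\eta\le\frac C{\ell\sqrt m}.
\end{equation}
As long as the integral is at most $\ell^{3/2}$, equation \eqref{eq:race} gives $X_{rl}=\Phi+o(1)$, where $\Phi=X_{rl}^0+\gamma_l\int X_{rl}^2$. The function $\Phi$ is nondecreasing and lies in $[-C,2\exp\ell]$. It is constant if $\gamma_l=0$. Otherwise $\Phi'\ge c\Phi^2$ wherever $\Phi\ge1$. So $\int|\Phi|\le C\ell$. Windows and coordinates whose window has closed contribute negligibly. This proves the first bound.

For the second, take $c_0$ small. If $|X_r^0|\le c_0$, Gronwall's inequality gives $|X_r|\le2|X_r^0|+\negl$ outside windows. On plateau $j$, therefore,
\[
|X_r-\Pi_jX_r^0|\le C|X_r^0|^2+C\ell^{-7/4}|X_r^0|+\negl .
\]
The remaining units number at most $m^{1-c}$ and have size $m^{o(1)}$. By \eqref{eq:mom}, $|\sum'X_r^{\otimes3}|\le Cm\ell^{-4}$. Multiplying by $\ell^3m^{-3/2}$ and using $\sum'|a_r|^4\le m^{-1+o(1)}$ proves \eqref{eq:cons}.

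(2) \emph{Persistence.} Suppose that $\eta\le\ell^{-3/4}m^{-1/2}$ on $[t_j,t]$. By Lemma~\ref{lem:red} and \eqref{eq:sink},
\[
|Z-Z_j|+\|e-\bar e(Z_j)\|\le C\sup_{[t_j,t]}\eta+Cm^{-1/3}\exp(-c(t-t_j)).
\]
We can thus write $G(e)-G(\bar e(Z_j))$ as $g/(\ell\sqrt m)$ plus a term with time integral $O(m^{-1/3})$, where $|g|\le C\ell\sqrt m\sup\eta$. Lemmas~\ref{lem:track} and~\ref{lem:unit} now extend \eqref{eq:race} for $l>j$, with an additional error $m^{-1/4+o(1)}$. For $l\le j$, the coordinate $a_{rl}$ is damped at a constant rate and forced by $O(m^{-2/3})$, so $X_{rl}$ stays negligible.

Step (1) then improves the assumed bound on $\eta$ to \eqref{eq:cons}. That bound holds at $t_j$, again by step (1). By continuity it holds throughout, and so $|g|\le C$.

(3) \emph{The end of the plateau.} For $l>j$ we now have
\[
X_{rl}=X^0_{rl}+\gamma_l\int_0^\lambda X_{rl}^2\,d\lambda'+O(1/\ell).
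\]
So $X_{rl}$ is within $o(1)$ of $X^0_{rl}/(1-\gamma_lX^0_{rl}\lambda)$ until the latter exceeds any given constant. After exceeding a large constant $C'$, it would reach $\exp\ell$ within $\lambda$-time $O(1/C')$. By \eqref{eq:ext} and $\Lambda_k<\Lambda_{k+1}$, the plateau ends at $\lambda=\Lambda_k+o(1)$, and the coordinates $l>k$ stay bounded. Since $\Lambda_k>\Lambda_j$, step (2) gives $|Z(\hat t_k)-Z_j|\le m^{-1/2}$.

(4) \emph{The winner.} Call $r$ a contender if $r=r_k$ or if it is a background unit with $X_{rk}(\hat t_k)\ge\ell$. By step (3), contenders have $X^0_{rk}=\sqrt{(A_*)_{kk}}+o(1)$. The ellipsoid bound in \eqref{eq:ext} then forces
\[
X_r^0=A_*u_k/\sqrt{(A_*)_{kk}}+o(1).
\]
In particular, $r_k$ has not been tagged earlier.

For any two contenders, the functions $(gX_r)_k/X_{rk}^2$ differ by $o(1)$ uniformly in time. Indeed, both vanish in windows. Outside windows, the two trajectories are $o(1)$-close while $c\le X_{rk}\le C'$, and afterwards both functions are $O(1/C')$.

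Subtract the negligible term in \eqref{eq:race} and differentiate the reciprocal. This gives
\[
\frac1{X_{rk}}=\frac1{X^0_{rk}}-\gamma_k\lambda-\ell^{-2}\int_0^\lambda\frac{(gX_r)_k}{X_{rk}^2}\,d\lambda'+\negl .
\]
Hence, for a contender $r\ne r_k$, the gap \eqref{eq:gap} yields
\[
\frac1{X_{rk}}-\frac1{X_{r_kk}}=\frac1{X^0_{rk}}-\frac1{X^0_{r_kk}}+o(\ell^{-2})\ge c\ell^{-2}.
\]
Thus $X_{rk}\le C\ell^2$, and the unit that reaches $\exp\ell$ is $r_k$.
\end{proof}

We next follow the winner. Write
\[
b=a_{r_k}=yu_k+b_\perp\quad(b_\perp\perp u_k),\qquad
\psi=|b_\perp|/y,\qquad\bar\eta=\ell^5/\sqrt m .
\]
At $\hat t_k$, both $\psi$ and $\bar\eta/y$ are negligible.

\begin{lemma}[Growth of the winner]\label{lem:grow}
Assume $(\mathrm H_j)$, and let $\delta_1>0$ be a sufficiently small constant. From $\hat t_k$ on, $y$ increases to $\delta_1$ within time $C\sqrt m\exp(-\ell)$. During this passage,
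\[
\dot y\ge\gamma_ky^2/2,\qquad\psi\le Cy+\negl,\qquad
|Z-Z_j|+\|e-\bar e(Z_j)\|\le C(y^3+\bar\eta),
\]
and the other background units satisfy $|X_r|\le C\ell^3$. Here the winner still belongs to the background, and $C$ does not depend on $\delta_1$.
\end{lemma}

\begin{proof}
Work while $y\le\delta_1$, $\dot y>0$, $\psi$ is below a small constant, and the other background units have $|a_r|\le\bar\eta$. Then $\eta\le C(y^3+\bar\eta)$, and \eqref{eq:sink} gives the bounds on $Z$ and $e$. The residual $\bar e(Z_j)$ is separable and $G(\bar e(Z_j))\preceq0$. Since $|\xi|\le\bar\eta y$, Lemma~\ref{lem:unit} gives
\[
\dot y=\gamma_ky^2+O(y^3+\bar\eta y),\qquad
\tfrac d{dt}|b_\perp|\le C(|b_\perp|^2+y^3+\bar\eta y).
\]
The first relation yields $\dot y\ge\gamma_ky^2/2$ and the bound on the duration. Together they yield
\[
\dot\psi\le y\,\big(C\psi^2-\gamma_k\psi/2+Cy+\negl\big).
\]
As $y$ increases, this implies $\psi\le Cy+\negl$. Moreover,
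\begin{equation}\label{eq:int}
\int y^2dt\le C\delta_1,\qquad\int\bar\eta\,dt=\negl .
\end{equation}
The other units obey $\frac d{dt}|a_r|\le C(y^3+\bar\eta)|a_r|+|\xi_r|$, so $|X_r|\le C\ell^3$. All the working assumptions are thus strictly improved until $y=\delta_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Apply Lemmas~\ref{lem:race} and~\ref{lem:grow} with $j=0$. By \eqref{eq:enc}, all units have $K_r\le m^{-1+o(1)}$ on $[t_0,\hat t_1]$. During the subsequent passage this remains true for $r\ne r_1$, while
\[
\Sigma^{1/2}w_{r_1}=\frac{\phi_1\tau}\beta\,y\,\big(u_1+O(y)+o(1)\big),\qquad
K_{r_1}=\frac v{2\beta}\,y^2\big(1+O(y)+o(1)\big).
\]
For small $\delta$, the level $K_{r_1}=\delta$ is therefore reached during the passage, at $y=O(\sqrt\delta)$. The passage has negligible length in $\lambda$, which gives the stated time. The correlation is the cosine of the angle between $\Sigma^{1/2}w_{r_1}$ and $u_1$, so it is at least $1-C\delta$.
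\end{proof}

To continue to the next source, we must show that the winner does not disturb the other races. This needs a negligible bound on $\psi$, which the invariant plane provides.

\begin{lemma}[Deflation]\label{lem:window}
In the setting of Theorem~\ref{thm:global}, $(\mathrm H_j)$ implies $(\mathrm H_{j+1})$ for $j<d$.
\end{lemma}

\begin{proof}
(1) \emph{The passage to $y=\delta_1$.} Tag $r_k$ from time $\hat t_k$ on, so that $\eta\le C\bar\eta$. Let $\hat Z$ be the orthogonal projection of the new state onto $\mathcal D_k$, with coordinates $(\alpha,y)$. Write $Z-\hat Z=(n,b_\perp)$ and $\hat e=\bar e(\hat Z)$. Lemma~\ref{lem:grow} gives $|n|+|\alpha-\alpha_*|\le C(y^2+\bar\eta)$.

The $n$-component of $\V$ vanishes on $\mathcal D_k$. Its derivative in $b$ is $O(|b|)$, because the new unit contributes $O(|b|^2)$ to $Y$. The same holds for the derivative of $\bar e$ in $b$. Its derivative in $n$ is within $O(\delta_1)$ of the Jacobian at $Z_j$ taken modulo the invariant line $\R u_ku_k^\top$, and this quotient is stable. For small $\delta_1$, then, $n$ is exponentially damped and forced by $O(y|b_\perp|+\bar\eta)$.

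Put $\nu=|n|+y|b_\perp|+\bar\eta$. By \eqref{eq:int},
\[
\|e-\hat e\|\le C\nu,\qquad\sup\nu\le C\sup\psi+\negl,\qquad
\int\nu\,dt\le C\delta_1\sup\psi+\negl .
\]
Next, $\dot b=D(b,\hat e)+O(y\nu)$, and $D(yu_k,\hat e)$ is parallel to $u_k$ by invariance. The residual $\hat e$ is separable, with $G(\hat e)_{ll}\le0$ for $l\ne k$. The cubic remainder in Lemma~\ref{lem:unit} has derivative $O(y^2)$. Hence
\[
\tfrac d{dt}|b_\perp|\le C(|b_\perp|^2+y^2|b_\perp|+y\nu),\qquad
\dot\psi\le\psi y\,(C\psi+Cy-\gamma_k/2)+C\nu\le C\nu .
\]
It follows that $\sup\psi\le C\delta_1\sup\psi+\negl$. For small $\delta_1$, the quantities $\sup\psi$, $\sup\nu$ and $\int\nu\,dt$ are all negligible.

(2) \emph{Relaxation.} Once $y=\delta_1$, continue $\hat Z$ as an orbit of the reduced flow, and keep the notation $\hat e=\bar e(\hat Z)$. By Lemma~\ref{lem:eq}, this orbit starts in a fixed compact subset of the basin of $Z_k$. Close the window after a further time $\ell^3$. As long as background units have $|a_r|\le\bar\eta$, estimate \eqref{eq:sink} shows that $\int\|e-\hat e\|\,dt$ remains negligible. It also gives $|Z(t_k)-Z_k|\le C\bar\eta\le m^{-1/3}$.

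(3) \emph{The background.} Throughout the window,
\[
\dot a_r=G(\hat e)a_r+O\big((\|e-\hat e\|+\bar\eta)\bar\eta\big)+\xi_r .
\]
After multiplication by $\sqrt m/\ell$, the last two terms have negligible integral. The matrix $G(\hat e)$ is diagonal. Its entries are zero for $l>k$ and negative constants for $l<k$. Its $k$th entry is $O(y^2+\bar\eta)$ in step (1). In step (2) that entry is bounded, and it is at most $-c$ after a bounded time.

Therefore $|X_r|\le C\ell^3$, which justifies the assumption made in step (2). The coordinates $l>k$ change negligibly, those with $l<k$ stay negligible, and $X_{rk}$ is negligible at $t_k$. Since the window has negligible length in $\lambda$, equation \eqref{eq:race} extends across it with $g=0$ for $l>k$.
\end{proof}

\subsection{Global convergence}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
(1) \emph{Global minimizers.} Minimizers exist because sublevel sets are compact. On $\{|a|\le B_1\}\times\Theta$ we have $\|h^\eps(\theta_r)-h^0(\theta_r)\|\le C\eps|w_r|$, and so $|L^\eps-L^0|\le C\eps$ uniformly in $m$. The decoder $a$ of a minimizer thus minimizes $\min_\theta L^0$ up to $C\eps$. With $N=\beta I+\sum_ra_ra_r^\top$, the calculation behind \eqref{eq:lin} gives
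\[
\frac2\beta\min_\theta L^0=\Big[\tr N^{-1}+\log\det\frac N\beta\Big]
+\Big[\sum_r\log\Big(1+\frac{|a_r|^2}\beta\Big)-\log\det\frac N\beta\Big].
\]
The first bracket is minimal exactly at $N=I$. The second is nonnegative by Hadamard's inequality. Both are minimal when there are $d$ orthogonal columns of length $\rho$ and all others vanish.

In this step, let $o(1)$ refer to $\eps\to0$, uniformly in $m$. We get $N=I+o(1)$, and hence
\[
|a_r|^2\le\rho^2+o(1),\quad\sum_r|a_r|^2=d\rho^2+o(1),\quad
\sum_r\log\Big(1+\frac{|a_r|^2}\beta\Big)=d\log\Big(1+\frac{\rho^2}\beta\Big)+o(1).
\]
On $[0,\rho^2]$, the function $\alpha\mapsto\log(1+\alpha/\beta)$ exceeds its chord by at least $c\alpha(\rho^2-\alpha)$. Therefore $\sum_r|a_r|^2\,\big|\rho^2-|a_r|^2\big|=o(1)$. So exactly $d$ columns have length $\rho+o(1)$, they are nearly orthogonal, and the others have total squared length $o(1)$.

Tag these $d$ columns. Lemma~\ref{lem:red} gives $e=\beta x+o(1)$, so $G(e)\preceq-cI$. The stationarity equation $D(a_r,e)=0$ then forces every small column to vanish. The tagged columns thus minimize $\F$ on $\mathcal M_d$ and lie near $\mathcal O_d$. By \eqref{eq:ls}, their frame is near a maximizer of $J$ on the orthogonal group.

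For $|w|\le1$,
\[
(p_k+q_k)w^2-p_kw^3-q_kw^4=w^2(1-w)\big(p_k+q_k(1+w)\big)\ge0,
\]
with equality only at $w=0$ and $w=1$. Hence $J\le\sum_k(p_k+q_k)$, with equality exactly at permutation matrices. The local uniqueness in step (4) of Lemma~\ref{lem:eq} identifies the minimizer with $Z_d$, up to order. Its encoder means are $(\rho+O(\eps))s_k$. This proves (i).

(2) \emph{Strong convexity.} At this minimizer the Hessian of $L$ is block diagonal, because $a_rh(\theta_r)$ vanishes to second order at $(0,\theta_\circ)$. There is one block for the $d$ active units, and there are $m-d$ identical blocks for the others. In each block the encoder part is positive definite. The Schur complements are the Hessian of $\F|_{\mathcal M_d}$ and $-G(\bar e(Z_d))$, respectively, and both are positive definite.

By \eqref{eq:loss} and Cauchy--Schwarz, the third derivative of $L$ is a trilinear form bounded uniformly in $m$ near the minimizer. So $L$ is strongly convex on a Euclidean ball whose radius and convexity constant do not depend on $m$.

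(3) \emph{Convergence.} Lemma~\ref{lem:window} gives $(\mathrm H_d)$. At $t_*=t_d$ we have $\sum'|a_r|^2=\tr A=o(1)$, so $(a,\theta)$ is within $o(1)$ of the minimizer. Since $L$ decreases, the flow never leaves the ball. There
\[
\dot L\le-|\nabla L|^2\le-c(L-\min L).
\]
This gives convergence and the upper bound in (iii). Unit $r_k$ has $K_{r_k}=o(1)$ on $[t_0,\hat t_k]$ and $K_{r_k}\ge c$ at $t_k$, which gives the times in (ii).

Finally, for $t\le\hat t_d$, monotonicity and Lemma~\ref{lem:red} give $L(t)\ge\F(Z_{d-1})-o(1)$. At $\eps=0$,
\[
\F(Z_{d-1})-\F(Z_d)=\beta\big(\beta^{-1/2}-1-\log\beta^{-1/2}\big)>0 .
\]
This difference remains positive for small $\eps$, which proves the lower bound in (iii).
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Verifying the assumptions}

Softplus and GELU have $\phi_1>0$ and $\phi_2>0$, so Theorems~\ref{thm:white} and~\ref{thm:first} apply to them without rescaling. For Theorem~\ref{thm:global}, consider the low-gain softplus
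\[
\phi^\eps(z)=\frac2\eps\log\frac{1+\exp(\eps z)}2 .
\]
It has $\chi_2=1/4$ and $\chi_3=0$. The conditions on $p_k$ and $q_k$ then ask only that the absolute skewnesses of the sources be nonzero and distinct. The shifted tanh
\[
\phi^\eps(z)=z_0+\eps^{-1/2}\tanh\big(\sqrt\eps\,(z-z_0)\big)
\]
has $\chi_2=z_0$ and $\chi_3=-1/3$. It satisfies the conditions for the same sources when $z_0$ is large.

\subsection{A large latent space avoids entangled minima}

\begin{proposition}\label{prop:bad}
There is an instance of Theorem~\ref{thm:global} with $d=2$ in which, for all small $\eps>0$ and every $m\ge2$, the loss has a strict local minimum where both active units depend on both sources.
\end{proposition}

\begin{proof}
Use the shifted tanh, and start with two standardized Bernoulli$(1/10)$ sources. They have positive skewness and positive excess kurtosis. For large $z_0$ we thus have $p_k=p$ and $q_k=-q$ with $p>2q>0$. On rotations with cosine $w$,
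\[
J=2pw^3-2q(1-2w^2+2w^4),\qquad
\frac{dJ}{dw}=2w\,(4q+3pw-8qw^2).
\]
The last factor is negative at $w=-1$ and positive at $w=0$. Its simple zero in $(-1,0)$ is a nondegenerate local maximum of $J$, at a rotation with no zero entry. This maximum persists when we perturb one Bernoulli parameter to obtain $p_1>p_2$.

By \eqref{eq:ls}, it yields a nondegenerate local minimum of $\F$ on $\mathcal M_2$, where $G=(\beta-1)I+O(\eps)\prec0$. Append $m-2$ collapsed units. The Hessian of $L$ is positive definite, by step (2) of the proof of Theorem~\ref{thm:global}.
\end{proof}

Extra units do not remove this minimum. By Theorem~\ref{thm:global}, the probability that training reaches it nevertheless tends to zero as $m$ grows.

\section{Conclusion}

We have described gradient flow on the ELBO of a shallow VAE with a very wide latent layer. The surplus units whiten the residual, and competition among them extracts an independent source. For white mixtures and weak nonlinearities, this repeats until the global optimum is reached. The price is a plateau whose length in training time is of order $m^{3/2}/\sqrt{\log m}$.

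The results concern gradient flow at fixed input dimension, and they give no explicit width threshold. For non-white mixtures we prove that the first active unit is a source, but not that it remains one. Symmetric sources and odd activations make the cubic term vanish and need a fourth-order analysis. The theorems therefore provide a mechanism for the observations in \cite{wh,ll}, but do not cover the deep networks and data used in those experiments.

\end{document}
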